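\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\hol}{hol}

\title[Compactness and entropy for partial equivariance]{A compactness criterion and an entropy formula for spaces of partially equivariant operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

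\begin{document}

\begin{abstract}
Ferrari, Frosini, Quercioli and Tombari proved that the space of P-GENEOs is compact when its four spaces of measurements are compact. In this article, we replace their hypothesis by two weaker conditions, which can hold when none of the four spaces is compact. For convex output spaces these conditions are also necessary, and we determine the metric entropy of the space of operators, up to a constant factor and a constant change of scale. Necessity and the lower entropy bound require a slack hypothesis. It holds whenever the output spaces share a constant function, and it cannot be omitted. The input spaces and the set of transformations are arbitrary, and approximate equivariance is allowed.
\end{abstract}

\maketitle

\section{Introduction}

Symmetry is a common way of giving prior knowledge to a learning model. The theory of Group Equivariant Non-Expansive Operators (GENEOs) \cite{BFGQ} describes such a model as a map between spaces of measurements that commutes with a group action and does not increase distances. Often only some transformations should be respected: a picture may be shifted slightly, but not out of its frame. To describe this situation, Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} introduced partial GENEOs, or P-GENEOs. These are pairs of non-expansive maps $F\colon\Phi\to\Psi$ and $F'\colon\Phi'\to\Psi'$ with $F'(\p s)=F(\p)T(s)$ for all $s$ in a set $S$, which need not be a group.

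Their main result \cite[Theorem 4.11]{FFQT} says that the space $\F$ of P-GENEOs is compact if $\Phi,\Phi',\Psi,\Psi'$ are compact. Hence finitely many operators approximate all the others. However, the hypothesis does not involve $S$ or $T$, so it cannot detect compactness that is caused by symmetry. Moreover, the conclusion does not say how many operators are needed.

Our aim is to settle both points. We describe $\F$ by an \emph{orbit pseudo-metric} $\rho$ on $M=\Phi\sqcup\Phi'$ and by the \emph{fibres} $E_a$, where $E_a$ is the set of outputs that operators in $\F$ can give to the input $a\in M$. There are three differences with respect to \cite{FFQT}:
\begin{enumerate}
\item The sufficient condition becomes a characterisation. Let $\Psi,\Psi'$ be closed and convex and have a constant function in common. Then $\F$ is compact if and only if every fibre is totally bounded and every set $\{a:\diam E_a>r\}$, $r>0$, is totally bounded for $\rho$ (Theorem \ref{thm_compact}). Sufficiency only needs $\Psi,\Psi'$ to be closed, so it contains the theorem of \cite{FFQT}.
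\item Compactness is measured from both sides. For the same convex output spaces, the metric entropy $\Ent$ of $\F$ satisfies
\[
\Ent(\F,4\eps)\le\sum_{k\ge0}W(2^k\eps)\le6\,\Ent(\F,\eps/82)\qquad\text{for every }\eps>0,
\]
where $W(r)$ is the largest sum of local entropies of the fibres over an $r$-separated set of inputs (Theorem \ref{thm_entropy}).
\item Equivariance may hold up to a tolerance that depends on the transformation. Thus partial and approximate equivariance are treated together.
\end{enumerate}
We then express these results directly in terms of the data. We do so for compactness whenever $\Psi=\Psi'$ is compact and convex, and for entropy in several classes of output spaces, including H\"older balls of every order on a torus.

\section{Related work}

Compactness of the space of GENEOs between compact spaces of measurements was proved in \cite{BFGQ}, and the recent exposition \cite[Section 5.4]{FFuQT} uses the same hypothesis. Ahmad \cite{Ahmad} embeds spaces of GENEOs between totally bounded spaces into compact ones, and \cite{CFQ} describes the space of linear GENEOs on finite domains. We are not aware of a published necessary and sufficient condition of the kind given here, even for groups.

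The entropy of real-valued Lipschitz functions goes back to Kolmogorov and Tikhomirov \cite{KT}, and to Timan \cite{Timan} for connected domains. Recent estimates appear in \cite[Proposition 3.2]{Lanthaler} and \cite[Lemma B.21]{HGK}, and \cite{ALMW} characterises learnability of this class by total boundedness of the domain. Entropy bounds for vector-valued smooth functions are given in \cite{PM}. For symmetric models, the closest work is that of Petrache and Trivedi \cite{PT}. They obtain generalisation bounds under partial and approximate equivariance by applying the scalar estimates of \cite{KT} to a set of orbit representatives. Covering numbers of quotients also appear in \cite{SHLSD}. In our setting the orbit space alone does not determine the answer, because the fibres may be infinite-dimensional and vary with the input (Example \ref{ex_log}).

Several of our tools are borrowed. Nets for upper bounds and disjoint bumps for lower bounds come from \cite{KT}. Local entropy is standard in statistics \cite{YB}, and its monotonicity on convex sets is known \cite[Lemma 9]{SN}. Merging separated sets of different scales by convex combinations is a device used by Artstein, Milman and Szarek \cite{AMS}. To compute fibres we adapt McShane's extension formula \cite{McShane} and use exponential weights as in \cite{MT}. The step that connects these tools is a gluing construction, Proposition \ref{prop_glue}, which respects partial equivariance and arbitrary convex constraints on the outputs.

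\section{Mathematical setting}

\subsection{Data sets and operators}
For a set $X$, let $\R_b^X$ be the Banach space of bounded real functions on $X$, with the uniform norm $\|\cdot\|$. Composition is written as juxtaposition. Each bijection $s$ of $X$ gives a linear isometry $\p\mapsto\p s$ of $\R_b^X$.

Following \cite{FFQT}, a \textbf{perception triple} $(\Phi,\Phi',S)$ on $X$ consists of sets $\Phi,\Phi'\subseteq\R_b^X$, here non-empty, and a set $S$ of bijections of $X$ with $\Phi s\subseteq\Phi'$ for all $s\in S$. We fix such a triple, a triple $(\Psi,\Psi',Q)$ on $Y$, and a map $T\colon S\to Q$ preserving those products and inverses that lie in $S$. We also fix a \textbf{tolerance} $\eta\colon S\to[0,\infty)$.

\begin{defn}
We denote by $\F$ the set of pairs of non-expansive maps $F\colon\Phi\to\Psi$, $F'\colon\Phi'\to\Psi'$ such that
\[
\|F'(\p s)-F(\p)T(s)\|\le\eta(s)\qquad\text{for all }\p\in\Phi,\ s\in S.
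\]
\end{defn}

For $\eta=0$ this is the space $\F_T^{all}$ of P-GENEOs in \cite{FFQT}. If moreover $\Phi=\Phi'$, $\Psi=\Psi'$ and $S,Q$ are groups, then $F=F'$ is a GENEO. We call this the \emph{group case}. Throughout, we assume $\F\neq\emptyset$.

Let $M:=\Phi\sqcup\Phi'$ be the disjoint union. We regard $(F,F')$ as a single map $f\colon M\to\R_b^Y$. For any two maps $f,g\colon M\to\R_b^Y$ we set
\[
D(f,g):=\sup_{a\in M}\|f(a)-g(a)\|.
\]
On $\F_T^{all}$ this is the distance $D_{\text{P-GENEO}}$ of \cite{FFQT}. Distances may take the value $+\infty$.

\subsection{A pseudo-metric on the inputs}

\begin{defn}
A \textbf{link} goes from a point of $M$ to a point of $M$, and carries a length $\ell\ge0$ and a bijection $q$ of $Y$, called its \textbf{holonomy}. The links are the following:
\begin{itemize}
\item from $a$ to $b$, if both lie in $\Phi$ or both lie in $\Phi'$, with $\ell=\|a-b\|$ and $q=\mathrm{id}_Y$;
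\item from $\p\in\Phi$ to $\p s\in\Phi'$, for $s\in S$, with $\ell=\eta(s)$ and $q=T(s)$;
\item from $\p s\in\Phi'$ to $\p\in\Phi$, for $s\in S$, with $\ell=\eta(s)$ and $q=T(s)^{-1}$.
\end{itemize}
A \textbf{chain} $\gamma$ is a finite, possibly empty, sequence of consecutive links. We put $\len\gamma:=\ell_1+\dots+\ell_n$ and $\hol\gamma:=q_1\cdots q_n$. A \textbf{loop} at $a$ is a chain from $a$ to $a$. The \textbf{orbit pseudo-metric} $\rho(a,b)$ is the infimum of the lengths of the chains from $a$ to $b$.
\end{defn}

Every link has a reverse, with the same length and inverse holonomy, so $\rho$ is symmetric. Metric notions on $M$ will always refer to $\rho$.

\begin{rem}\label{rem_group}
In the group case, induction on the number of links shows that a chain $\gamma$ from $a$ to $b$ has holonomy $T(s)$ for some $s\in S$ with $\|as-b\|\le\len\gamma$. Conversely, each $s\in S$ gives a chain from $a$ to $b$ with holonomy $T(s)$ and length $\|as-b\|$. So $\rho(a,b)=\inf_{s\in S}\|as-b\|$ is the natural pseudo-distance of \cite{BFGQ}.
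\end{rem}

A map $f\colon M\to\R_b^Y$ is \textbf{admissible} if $f(\Phi)\subseteq\Psi$ and $f(\Phi')\subseteq\Psi'$. It is \textbf{$L$-compatible} if $\|f(b)-f(a)q\|\le L\ell$ for every link from $a$ to $b$. Thus $\F$ is the set of admissible $1$-compatible maps. If $f_i$ is $L_i$-compatible, then a finite sum $\sum c_if_i$ is $(\sum|c_i|L_i)$-compatible. In particular, $\F$ is convex when $\Psi$ and $\Psi'$ are.

\begin{lem}\label{lem_transport}
For $f,g\in\F$ and $a,b\in M$ we have $\|f(b)-g(b)\|\le\|f(a)-g(a)\|+2\rho(a,b)$.
\end{lem}
\begin{proof}
Let $\gamma$ be a chain from $a$ to $b$. Holonomies act by linear isometries, so
\begin{equation}\label{eq_chain}
\|f(b)-f(a)\hol\gamma\|\le\len\gamma,
\end{equation}
and likewise for $g$. Apply the triangle inequality and take the infimum over $\gamma$.
\end{proof}

\begin{defn}
The \textbf{fibre} at $a\in M$ is $E_a:=\{f(a):f\in\F\}$. For $r>0$ we put $M_r:=\{a\in M:\diam E_a>r\}$. We say that $\F$ has \textbf{slack} $\sigma\in(0,1]$ if it contains a $(1-\sigma)$-compatible map.
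\end{defn}

\begin{rem}\label{rem_slack}
Suppose that $\psi_0\in\Psi\cap\Psi'$ is fixed by every $T(s)$, as happens when $\psi_0$ is a constant function. Then $a\mapsto\psi_0$ is $0$-compatible, so $\F$ has slack $1$. By Lemma \ref{lem_bary} below, such a $\psi_0$ exists whenever $\Psi=\Psi'$ is compact and convex.
\end{rem}

\subsection{Entropy of convex sets}
A set is \textbf{$r$-separated} if its distinct points have distance greater than $r$. Let $P(K,r)$ be the supremum of the cardinalities of the finite $r$-separated subsets of $K$. The \textbf{metric entropy} of $K$ is $\Ent(K,r):=\log_2P(K,r)$. It is finite for all $r>0$ exactly when $K$ is totally bounded. The least size of an $r$-net of $K$ lies between $P(K,2r)$ and $P(K,r)$. Writing $B(x,R)$ for a closed ball, the \textbf{local entropy} of $K$ at $x\in K$ is
\[
h(K,x,r):=\Ent(K\cap B(x,8r),r).
\]

\begin{lem}\label{lem_convex}
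Let $K$ be a convex subset of a normed space, and let $x\in K$.
\begin{enumerate}
\item The function $r\mapsto h(K,x,r)$ is non-increasing.
\item If $\diam K>2r$, there is $z\in K$ with $r<\|z-x\|\le8r$. Hence $h(K,x,r)\ge1$.
\item If $K=-K$, then $h(K,x,r)\le h(K,0,r/2)$ and $\Ent(K\cap B(0,32r),r)\le2h(K,0,r/2)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), given $r'<r$, apply the homothety with centre $x$ and ratio $r'/r$. For (2), some point of $K$ is farther than $r$ from $x$, and we take $z$ on the segment joining it to $x$. The first inequality in (3) follows by applying $z\mapsto(z-x)/2$, which maps $K$ into $K$. For the second, cover $K\cap B(0,32r)$ by at most $2^{h(K,0,4r)}$ balls of radius $4r$ centred in $K$. By the first inequality, each contains at most $2^{h(K,0,r/2)}$ points of an $r$-separated subset of $K$. We conclude by (1).
\end{proof}

\section{The space of P-GENEOs}

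We first show how to glue operators together. From this we derive the compactness criterion and the entropy formula. Finally, we compute the fibres.

\subsection{A method to construct P-GENEOs}
The next result allows us to choose the values of an operator independently at separated inputs.

\begin{prop}\label{prop_glue}
Assume that $\Psi,\Psi'$ are convex. Let $f\in\F$, and let $A\subseteq M$ be finite and $r$-separated. For each $a\in A$ choose $x_a\in E_a\cap B(f(a),8r)$. Then there is an admissible $41$-compatible map $G$ with $D(G,f)\le9r$ and $G(a)=x_a$ for all $a\in A$.
\end{prop}
\begin{proof}
Choose $g_a\in\F$ with $g_a(a)=x_a$, and set
\[
w_a:=g_a-f,\qquad\chi_a(b):=\max\{0,1-2\rho(a,b)/r\},\qquad G:=f+\sum_{a\in A}\chi_aw_a.
\]
The sets $\{\chi_a>0\}$ are pairwise disjoint. So $G(b)$ is either $f(b)$ or a convex combination of $f(b)$ and a single $g_a(b)$. Hence $G$ is admissible, and $G(a)=x_a$ on $A$. If $\chi_a(b)>0$, Lemma \ref{lem_transport} gives $\|w_a(b)\|\le9r$. Thus $D(G,f)\le9r$.

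Consider a link from $b$ to $c$, with length $\ell$ and holonomy $q$. Since $\rho(b,c)\le\ell$, we have $|\chi_a(c)-\chi_a(b)|\le2\ell/r$. If $\chi_a(b)>0$, then
\begin{align*}
\|\chi_a(c)w_a(c)-\chi_a(b)w_a(b)q\|
&\le\chi_a(c)\|w_a(c)-w_a(b)q\|+|\chi_a(c)-\chi_a(b)|\,\|w_a(b)\|\\
&\le2\ell+\frac{2\ell}{r}\,9r=20\ell.
\end{align*}
If $\chi_a(c)>0$, the reverse link gives the same bound. Otherwise the left-hand side vanishes. At most two indices $a$ contribute, so $\|G(c)-G(b)q\|\le\ell+40\ell$.
\end{proof}

\begin{rem}\label{rem_shrink}
Let $\Psi,\Psi'$ be convex, let $f_0\in\F$ be $(1-\sigma)$-compatible, and put $\theta:=\sigma/41$. If $G$ is admissible and $41$-compatible, then $(1-\theta)f_0+\theta G\in\F$, because $(1-\theta)(1-\sigma)+41\theta\le1$. This operation multiplies distances by $\sigma/41$.
\end{rem}

\subsection{Compactness and entropy of the space of P-GENEOs}

\subsubsection{Compactness}
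The following criterion makes no assumption on $\Phi$ and $\Phi'$.

\begin{thm}\label{thm_compact}
Assume that $\Psi,\Psi'$ are closed, and consider the conditions:
\begin{enumerate}
\item[(C1)] $E_a$ is totally bounded for every $a\in M$;
\item[(C2)] $M_r$ is totally bounded for every $r>0$.
\end{enumerate}
If both hold, then $\F$ is compact. If $\Psi,\Psi'$ are also convex and $\F$ has slack $\sigma>0$, then $\F$ is compact if and only if both hold.
\end{thm}
\begin{proof}
The space $\R_b^Y$ is complete, and the conditions defining $\F$ pass to uniform limits. So $\F$ is complete. Assume (C1) and (C2), and fix $r>0$. Take a finite $r$-net $A$ of $M_r$. For each $a\in A$, partition $E_a$ into finitely many sets of diameter at most $r$. Classify the operators by the sets containing their values on $A$. Two operators in the same class differ by at most $3r$ on $M_r$, by Lemma \ref{lem_transport}, and by at most $r$ elsewhere. There are finitely many classes, so $\F$ is totally bounded and hence compact.

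Conversely, assume convexity and slack, and let $\F$ be compact. Evaluation at $a$ is non-expansive, which gives (C1). Let $0<t\le r/2$, let $A\subseteq M_r$ be finite and $t$-separated, and fix $f\in\F$. By Lemma \ref{lem_convex}(2), for each $a\in A$ there is $z_a\in E_a$ with $t<\|z_a-f(a)\|\le8t$. Apply Proposition \ref{prop_glue} at scale $t$ to all choices $x_a\in\{f(a),z_a\}$. This gives a $t$-separated family of $2^{|A|}$ admissible $41$-compatible maps. By Remark \ref{rem_shrink}, $|A|\le\Ent(\F,\sigma t/41)<\infty$. This proves (C2).
\end{proof}

If $\Phi,\Phi',\Psi,\Psi'$ are compact, then (C1) is clear. So is (C2), since $\rho$ is at most the uniform distance on each of $\Phi$ and $\Phi'$. We thus recover \cite[Theorem 4.11]{FFQT}.

\begin{cor}
Assume that $\Psi,\Psi'$ are compact and convex and have two distinct constant functions in common. Then $\F$ is compact if and only if $(M,\rho)$ is totally bounded.
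\end{cor}
\begin{proof}
By Remark \ref{rem_slack}, $\F$ has slack $1$ and every fibre contains both functions. Hence $M_r=M$ for small $r$.
\end{proof}

\begin{ex}
Let $X=\R$, $Y=\R/\Z$, $\eta=0$ and $\p_u(x):=\max\{0,1-|x+u|\}$. Put $\Phi:=\{\p_u:u\ge0\}$ and $\Phi':=\{\p_u:u\ge-1/10\}$. Let $S$ consist of the translations by $t$ with $|t|\le1/10$, and let $T$ send each to the rotation by $t$. Let $\Psi=\Psi'$ consist of all functions $Y\to[-1,1]$. None of these four spaces is totally bounded.

Any two points of $M$ are joined by a chain of length zero, so (C2) holds. For $0\le t\le1/10$ we have $\|\p_{u+t}-\p_u\|\le t$. So every point has a loop of length at most $t$ whose holonomy is the rotation by $t$. By \eqref{eq_chain}, the fibres consist of $1$-Lipschitz functions, and (C1) holds. Therefore $\F$ is compact.
\end{ex}

\subsubsection{Entropy}
For $r>0$ we define
\[
W(r):=\sup\Big\{\sum_{a\in A}h(E_a,f(a),r)\ :\ f\in\F,\ A\subseteq M\text{ finite and $r$-separated}\Big\}.
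\]
If $\Psi,\Psi'$ are convex, then so are the fibres, and $W$ is non-increasing by Lemma \ref{lem_convex}(1). The inequalities below hold in $[0,+\infty]$.

\begin{thm}\label{thm_entropy}
Assume that $\Psi,\Psi'$ are convex and that $\F$ has slack $\sigma$. Then, for every $\eps>0$,
\[
\Ent(\F,4\eps)\ \le\ \sum_{k=0}^\infty W(2^k\eps)\ \le\ 6\,\Ent\Big(\F,\frac{\sigma\eps}{82}\Big).
\]
The first inequality does not need the slack hypothesis.
\end{thm}
\begin{proof}
\emph{First inequality.} We claim that, if $W(r)<\infty$, every non-empty $\mathcal B\subseteq\F$ of diameter at most $8r$ splits into at most $2^{W(r)}$ sets of diameter at most $4r$.

Fix $f\in\mathcal B$. By Lemma \ref{lem_convex}(2), an $r$-separated subset of $M_{2r}$ has at most $W(r)$ points. Let $A$ be a maximal one. For $a\in A$, let $N_a$ be a maximal $r$-separated subset of $E_a\cap B(f(a),8r)$. Then $\prod_{a\in A}|N_a|\le2^{W(r)}$. For each $g\in\mathcal B$ and $a\in A$, choose a point of $N_a$ within $r$ of $g(a)$. Two operators with the same choices differ by at most $2r$ on $A$. By Lemma \ref{lem_transport} they differ by at most $4r$ on $M_{2r}$, and elsewhere they differ by at most $2r$. This proves the claim.

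We may assume that the series is finite. Then $W(2^n\eps)<1$ for some $n$. By Lemma \ref{lem_convex}(2), all fibres have diameter at most $2^{n+1}\eps$, and so does $\F$. Apply the claim successively with $r=2^n\eps,2^{n-1}\eps,\dots,\eps$. We obtain a partition of $\F$ into at most $\prod_{k=0}^n2^{W(2^k\eps)}$ sets of diameter at most $4\eps$. Each contains at most one point of a $4\eps$-separated set.

\emph{Second inequality.} Fix $n\ge0$ and put $r_j:=64^j\eps$ for $0\le j\le n$. For each $j$, choose $g_j\in\F$, a finite $r_j$-separated set $A_j\subseteq M$, and non-empty finite $r_j$-separated sets
\[
N_{j,a}\subseteq E_a\cap B(g_j(a),8r_j),\qquad a\in A_j.
\]
Apply Proposition \ref{prop_glue} once to each element of $\prod_{a\in A_j}N_{j,a}$. We obtain an $r_j$-separated family $\mathcal G_j$ of admissible $41$-compatible maps, with $\diam\mathcal G_j\le18r_j$ and $|\mathcal G_j|=\prod_{a\in A_j}|N_{j,a}|$.

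With $(G_0,\dots,G_n)\in\mathcal G_0\times\dots\times\mathcal G_n$ we associate the convex combination
\[
2^{-n-1}g_0+\sum_{j=0}^n2^{-j-1}G_j,
\]
which is admissible and $41$-compatible. Take two different tuples, and let $j$ be the largest index at which they differ. The distance between the associated maps is greater than
\[
2^{-j-1}r_j-18\sum_{i<j}2^{-i-1}r_i=\frac\eps2\Big(32^j-\frac{18}{31}(32^j-1)\Big)\ge\frac\eps2.
\]
By Remark \ref{rem_shrink},
\[
\Ent(\F,\sigma\eps/82)\ge\sum_{j=0}^n\sum_{a\in A_j}\log_2|N_{j,a}|.
\]
The choices for different $j$ are independent. Taking suprema and letting $n\to\infty$, we get $\Ent(\F,\sigma\eps/82)\ge\sum_{j\ge0}W(64^j\eps)$. Since $W$ is non-increasing, $\sum_kW(2^k\eps)\le6\sum_jW(64^j\eps)$, and the statement follows.
\end{proof}

\begin{rem}
For partially invariant operators the formula is already explicit. If $T(s)=\mathrm{id}_Y$ for all $s$ and $\Psi=\Psi'$ is any convex set, then all constant maps $M\to\Psi$ belong to $\F$. Hence $\sigma=1$ and $W(r)=P(M,r)\sup_{\psi\in\Psi}h(\Psi,\psi,r)$, with the convention $\infty\cdot0=0$.
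\end{rem}

The slack hypothesis cannot be removed from either theorem.

\begin{ex}\label{ex_slack}
Let $X=\{1,2\}\sqcup I$ for a set $I$, let $Y=\{1,2\}$, and let $\eta=0$. Let $S$ and $Q$ be generated by the transposition of $1$ and $2$, and let $T$ be the isomorphism between them. Put
\begin{align*}
\Phi&:=\{(0,1,0)\},&\Phi'&:=\{(t,1-t,z):t\in[0,1],\ z\in\R_b^I,\ \|z\|\le\min\{t,1-t\}\},\\
\Psi&:=\{(c,c+1):c\in[0,1]\},&\Psi'&:=[0,2]^2.
\end{align*}
If $F(0,1,0)=(c,c+1)$, then $F'(t,1-t,z)$ is within $t$ of $(c,c+1)$ and within $1-t$ of $(c+1,c)$. Hence it equals $(c+t,c+1-t)$. This formula defines a P-GENEO for each $c\in[0,1]$. So $\F$ is isometric to $[0,1]$, and every fibre has diameter $1$. On $\Phi'$, the pseudo-metric $\rho$ is obtained by identifying $(0,1,0)$ with $(1,0,0)$.

If $I$ is infinite, the points $(\frac12,\frac12,\frac12\mathbf 1_{\{i\}})$ have mutual distance $\frac12$. So (C2) fails although $\F$ is compact. If $I=\emptyset$, the four spaces are compact and convex, and $\rho$ is the metric of a circle. Then $W(r)$ is at least of order $1/r$, whereas $\Ent(\F,r)$ is of order $\log(1/r)$.
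\end{ex}

\subsection{Computing the fibres}
Let $\Gamma$ be the group generated by $T(S)$. In this subsection we assume that $\Psi=\Psi'$ is closed, convex and $\Gamma$-invariant. Invariance is automatic in the group case. It is also automatic if $\Psi$ is compact, since an isometry of a compact metric space into itself is onto. For $a\in M$ we define the closed convex set
\[
\Psi_a:=\{\psi\in\Psi:\|\psi\hol\gamma-\psi\|\le\len\gamma\text{ for every loop $\gamma$ at }a\}.
\]
This definition does not refer to $\F$. In the group case, Remark \ref{rem_group} gives
\begin{equation}\label{eq_groupfibre}
\Psi_a=\{\psi\in\Psi:\|\psi T(s)-\psi\|\le\|as-a\|\text{ for every }s\in S\}.
\end{equation}
By \eqref{eq_chain}, $E_a\subseteq\Psi_a$. To go in the other direction, we extend $\psi\in\Psi_a$ to a compatible map, and then move its values into $\Psi$.

\begin{lem}\label{lem_extend}
For every $\psi\in\Psi_a$ there is a $1$-compatible map $u\colon M\to\R_b^Y$ with $u(a)=\psi$ and $\|u(b)\|\le\|\psi\|$ for all $b$. If $\psi$ is non-expansive for a $\Gamma$-invariant pseudo-metric on $Y$, then so is every $u(b)$.
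\end{lem}
\begin{proof}
With $\gamma$ ranging over the chains from $a$ to $b$, and $\inf\emptyset=+\infty$, set
\[
u(b)(y):=\min\Big\{\|\psi\|,\ \inf_\gamma\big((\psi\hol\gamma)(y)+\len\gamma\big)\Big\}.
\]
Clearly $\|u(b)\|\le\|\psi\|$. The empty chain gives $u(a)\le\psi$, and the definition of $\Psi_a$ gives $u(a)\ge\psi$. Appending a link from $b$ to $c$ to the chains ending at $b$ shows that $u(c)\le u(b)q+\ell$. The reverse link shows that $u(b)q\le u(c)+\ell$. Finally, a real-valued infimum of non-expansive functions is non-expansive.
\end{proof}

\begin{lem}\label{lem_bary}
Let $\psi\in\Psi$ have a totally bounded orbit $\psi\Gamma$. Then $\Psi$ contains a $\Gamma$-fixed function. If the orbit is covered by $N$ sets of diameter at most $\delta$, where $\delta>0$, there is a $\Gamma$-equivariant map $\Pi\colon\R_b^Y\to\Psi$ with $\|\Pi(\psi)-\psi\|\le2\delta$ and Lipschitz constant at most $2\|\psi\|\ln(2N)/\delta$.
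\end{lem}
\begin{proof}
The closure $O\subseteq\Psi$ of the orbit is compact. The closure of the image of $\Gamma$ in the isometry group of $O$ is a compact group acting transitively on $O$. Its Haar measure induces an invariant probability measure $\mu$ on $O$. The barycentre of $\mu$ lies in $\Psi$ and is $\Gamma$-fixed.

All closed balls of radius $\delta$ in $O$ have the same measure, and $N$ of them cover $O$. So $\mu(B(\psi,\delta))\ge1/N$. Put $\beta:=\ln(2N)/\delta$ and
\[
Z(v):=\int_Oe^{-\beta\|v-\xi\|}\,d\mu(\xi),\qquad p_v(\xi):=\frac{e^{-\beta\|v-\xi\|}}{Z(v)},\qquad\Pi(v):=\int_O\xi\,p_v(\xi)\,d\mu(\xi).
\]
Then $\Pi(v)\in\Psi$, and the invariance of $\mu$ gives $\Pi(vq)=\Pi(v)q$ for $q\in\Gamma$. If $\|v-v'\|=t$, then $e^{-2\beta t}\le p_{v'}/p_v\le e^{2\beta t}$. All points of $O$ have norm $\|\psi\|$, so $\|\Pi(v)-\Pi(v')\|\le(e^{2\beta t}-1)\|\psi\|$. Subdividing the segment from $v$ to $v'$ into arbitrarily short pieces gives the Lipschitz constant $2\beta\|\psi\|$. By Jensen's inequality,
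\[
e^{\beta\|\Pi(\psi)-\psi\|}\le\int_Oe^{\beta\|\xi-\psi\|}p_\psi(\xi)\,d\mu(\xi)=\frac1{Z(\psi)}\le Ne^{\beta\delta}.
\]
Hence $\|\Pi(\psi)-\psi\|\le\delta+(\ln N)/\beta\le2\delta$.
\end{proof}

Suppose that both lemmas apply to $\psi\in\Psi_a$, and let $\psi_0\in\Psi$ be $\Gamma$-fixed. If $L\ge\max\{1,2\|\psi\|\ln(2N)/\delta\}$, then $\psi_0+(\Pi\circ u-\psi_0)/L$ is admissible and $1$-compatible. With $\tilde\psi:=\Pi(\psi)$ we obtain
\begin{equation}\label{eq_approx}
\|\tilde\psi-\psi\|\le2\delta,\qquad\psi_0+(\tilde\psi-\psi_0)/L\in E_a.
\end{equation}

\begin{thm}\label{thm_explicit_compact}
\begin{enumerate}
\item If $\Psi$ is compact, then $\F$ is compact if and only if $\{a\in M:\diam\Psi_a>r\}$ is totally bounded for every $r>0$.
\item In the group case, if $\Phi$ is totally bounded and $\Psi$ is bounded, then $\F$ is compact if and only if every $\Psi_a$ is compact.
\end{enumerate}
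\end{thm}
\begin{proof}
In both cases, for each $\delta>0$ there is $N(\delta)$ such that the orbit of any $\psi\in\bigcup_a\Psi_a$ is covered by $N(\delta)$ sets of diameter at most $\delta$. In (1) this holds because the orbit lies in $\Psi$. In (2) it holds because, by \eqref{eq_groupfibre}, the orbit is the image of $aS\subseteq\Phi$ under the non-expansive map $as\mapsto\psi T(s)$. Since $\F\ne\emptyset$, Lemma \ref{lem_bary} gives a fixed function $\psi_0$. It belongs to every fibre, and $\F$ has slack $1$. Since $\Psi$ is bounded, \eqref{eq_approx} holds with a constant $L=L(\delta)$ independent of $a$ and $\psi$.

Sufficiency follows from $E_a\subseteq\Psi_a$ and Theorem \ref{thm_compact}. For necessity, let $\F$ be compact, so that (C1) and (C2) hold.

If $\diam\Psi_a>r$, choose $\psi\in\Psi_a$ with $\|\psi-\psi_0\|>r/2$. By \eqref{eq_approx} with $\delta=r/8$, we have $\diam E_a>r/(4L)$. So the set in (1) is contained in $M_{r/(4L)}$, which is totally bounded.

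For every $\delta>0$, the set $\Psi_a$ lies within $2\delta$ of the totally bounded set $\psi_0+L(\delta)(E_a-\psi_0)$. So $\Psi_a$ is totally bounded and closed, which proves (2).
\end{proof}

We now turn to entropy. For $\alpha>0$, write $\alpha=m+\nu$ with $m\in\Z$ and $0<\nu\le1$. Let $B^\alpha$ be the set of $C^m$ functions on $\R^n/\Z^n$ whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, and whose derivatives of order $m$ are $\nu$-H\"older with constant $1$. When $\Psi=-\Psi$, we set
\[
V(r):=\sup\Big\{\sum_{a\in A}h(\Psi_a,0,r):A\subseteq M\text{ finite and $r$-separated}\Big\}.
\]

\begin{thm}\label{thm_explicit_entropy}
Assume that $\Psi=-\Psi$. Then
\[
\Ent(\F,8\eps)\ \le\ \sum_{k=0}^\infty V(2^k\eps)\ \le\ 12\,\Ent\Big(\F,\frac{\eps}{328L}\Big)\qquad\text{for every }\eps>0,
\]
in each of the following cases:
\begin{enumerate}
\item $\Gamma$ is finite, with $L=128\ln(2|\Gamma|)$;
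\item $\Psi$ spans a space of finite dimension $d\ge1$, with $L=800d$;
\item $\Psi$ consists of all functions $Y\to[-1,1]$ that are non-expansive for a given $\Gamma$-invariant pseudo-metric, with $L=1$;
\item $Y=\R^n/\Z^n$, $\Gamma$ consists of translations and $\Psi=B^\alpha$, with $L$ depending only on $\alpha$ and $n$.
\end{enumerate}
\end{thm}
\begin{proof}
The sets $E_a\subseteq\Psi_a$ are convex and symmetric, and the zero map gives slack $1$. By Lemma \ref{lem_convex}(3), $W(2r)\le V(r)$. So the first inequality follows from Theorem \ref{thm_entropy}.

We claim that for each $\psi\in\Psi_a$ with $\|\psi\|\le8r$ there is $\tilde\psi\in LE_a$ with $\|\tilde\psi-\psi\|\le r/4$. In cases (1) and (2), apply \eqref{eq_approx} with $\psi_0=0$ and $\delta=r/8$. It suffices that $L\ge128\ln(2N)$. We can take $N=|\Gamma|$ in (1), and $N=257^d$ in (2) by the usual volume estimate. In case (3), the map $u$ of Lemma \ref{lem_extend} belongs to $\F$, so we take $\tilde\psi=\psi$.

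In case (4), fix a smooth compactly supported function $\kappa$ on $\R^n$ with integral $1$ and vanishing moments of orders $1,\dots,m$. Put $\kappa_t:=t^{-n}\kappa(\cdot/t)$. There is $C=C(\alpha,n)\ge1$ such that, for $0<t\le1$, continuous $v$ and $\psi\in B^\alpha$,
\[
\|\kappa_t*v\|\le C\|v\|,\qquad\kappa_t*v\in Ct^{-\alpha}\|v\|B^\alpha,\qquad\|\kappa_t*\psi-\psi\|\le Ct^\alpha.
\]
The first two estimates follow by placing derivatives and differences on the kernel, and the third from Taylor's formula. We may assume $\psi\ne0$. Choose $t\le1$ with $Ct^\alpha=\|\psi\|/32$, and take $u$ from Lemma \ref{lem_extend}. Each $u(b)$ is continuous, being non-expansive for the invariant pseudo-metric $(y,z)\mapsto\sup_x|\psi(y+x)-\psi(z+x)|$. Convolution commutes with translations, so $b\mapsto\kappa_t*u(b)$ is $C$-compatible. Its values lie in $32C^2B^\alpha$. Dividing it by $L:=32C^2$ gives an element of $\F$, and $\tilde\psi:=\kappa_t*\psi$ satisfies the claim.

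Put $r':=r/(2L)$. The assignment $\psi\mapsto\tilde\psi/L$ sends an $r$-separated subset of $\Psi_a\cap B(0,8r)$ injectively to an $r'$-separated subset of $E_a\cap B(0,17r')$. By Lemma \ref{lem_convex}(3), $h(\Psi_a,0,r)\le2h(E_a,0,r/(4L))$. Hence $V(r)\le2W(r/(4L))$, and Theorem \ref{thm_entropy} gives the second inequality.
\end{proof}

In the last two examples, $c$ and $C$ are positive constants independent of the scale, and $\asymp$ means equality up to such constants at small scales. We use the classical estimate $\Ent(B^\alpha,r)\le Cr^{-n/\alpha}$ \cite{KT}. Sums of disjoint smooth bumps of height $2r$ and width $Cr^{1/\alpha}$ show that $h(B^\alpha,0,r)\ge cr^{-n/\alpha}$ for small $r$.

\begin{ex}
Consider case (4) with $\alpha\ge1$ and $\eta=0$, and identify translations with points of $Y$. Suppose that the inputs have a position: a map $\pi\colon M\to Y$ that is $K$-Lipschitz for the uniform norm on $\Phi$ and on $\Phi'$, with $K\ge1$ and $\pi(\p s)=\pi(\p)+T(s)$. Summing along a loop gives $|\hol\gamma|\le K\len\gamma$. Functions in $B^\alpha$ are $\sqrt n$-Lipschitz, so $(K\sqrt n)^{-1}B^\alpha\subseteq\Psi_a\subseteq B^\alpha$. Therefore, for small $\eps$,
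\[
c\,P(M,C\eps)\,\eps^{-n/\alpha}\le\Ent(\F,\eps)\le C\,P(M,\eps/8)\,\eps^{-n/\alpha}.
\]
In particular, $P(M,\eps)\asymp\eps^{-d}$ implies $\Ent(\F,\eps)\asymp\eps^{-d-n/\alpha}$, whether or not $S$ is a group.
\end{ex}

This product rule can fail when the inputs have symmetries of their own.

\begin{ex}\label{ex_log}
Consider the group case with $X=Y=\R/\Z$, $S=Q$ the group of rotations, $T=\mathrm{id}$, and $\Psi=B^\alpha$ with $\alpha\ge1$. Let $\Phi$ consist of all rotations of the functions $\p_j(x):=j^{-\alpha}\cos(2\pi jx)$, $j\ge1$. We show that
\[
\Ent(\F,\eps)\asymp\eps^{-1/\alpha}\log(1/\eps),\qquad\text{whereas}\qquad P(M,\eps)\,\Ent(\Psi,\eps)\asymp\eps^{-2/\alpha}.
\]
For $i<j$ we have $i^{-\alpha}/2\le\rho(\p_i,\p_j)\le2i^{-\alpha}$, where the lower bound comes from the $i$-th Fourier coefficient. This gives the second estimate.

By \eqref{eq_groupfibre}, the elements of $\Psi_{\p_j}$ are $1/j$-periodic. Conversely, write a $1/j$-periodic $\psi\in B^\alpha$ as $\psi(x)=\psi(0)+j^{-\alpha}w(jx)$. Then $w\in B^\alpha$, since $w^{(m)}$ has H\"older constant at most $1$ and each of $w,\dots,w^{(m)}$ vanishes somewhere. Hence
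\[
\|\psi(\cdot+t)-\psi\|\le j^{-\alpha}\operatorname{dist}(jt,\Z)\le2j^{-\alpha}|\sin(\pi jt)|=\|\p_j(\cdot+t)-\p_j\|.
\]
So $\Psi_{\p_j}$ is exactly the set of $1/j$-periodic functions in $B^\alpha$.

Put $J:=r^{-1/\alpha}$. Dividing the range $[-8r,8r]$ of $\psi(0)$ into $32$ equal intervals gives
\[
h(\Psi_{\p_j},0,r)\le5+\Ent(B^\alpha,j^\alpha r/2)\le C(1+J/j).
\]
Bumps repeated periodically give $h(\Psi_{\p_j},0,r)\ge\lfloor cJ/j\rfloor$ for small $r$, and we may take $c<1/2$. The points $\p_j$ with $j\le cJ$ are $r$-separated. Any $r$-separated set has at most one point on each orbit, and at most one point with $j>2J$. Summing over $j$ gives $V(r)\asymp J\log J$. Since $V$ is non-increasing and vanishes for $r\ge2$, Theorem \ref{thm_explicit_entropy} gives the first estimate.
\end{ex}

\section{Conclusions}

We described the size of a space of P-GENEOs through the orbit pseudo-metric and the fibres. This gives a sufficient condition for compactness that is strictly weaker than the one in \cite{FFQT}. For convex output spaces with slack the condition is also necessary, and the same objects determine the metric entropy. The constants are absolute when the output spaces share a constant function. No algebraic assumption on the transformations is needed, and a tolerance in the equivariance relation only changes the lengths of the links.

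Two limitations remain. The entropy bounds differ by a constant change of scale, which matters when the entropy grows faster than every power of $1/\eps$. Moreover, the general formula is stated in terms of the fibres $E_a$, and we replaced them by the explicit sets $\Psi_a$ only under the assumptions of Theorems \ref{thm_explicit_compact} and \ref{thm_explicit_entropy}.

\end{document}
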